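# Global convergence of an interpolated adjoint iteration for tracking problems governed by one-dimensional convex conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimization loop of the Eulerian–Lagrangian method of Chertock, Herty and Kurganov for a periodic one-dimensional scalar conservation law with a uniformly convex $C^3$ flux and an attainable target. The forward problem and the characteristics are assumed to be solved exactly. Inside shock funnels the method interpolates the adjoint state linearly, so it does not compute the gradient of the cost. We show that this inconsistency is an advantage. With the exact adjoint state, gradient and conjugate gradient methods fail to approach a continuous target from an open dense set of initial guesses. With the interpolated state, a Lipschitz target and a small enough step size $\sigma$, the iteration converges from every bounded guess. The terminal error after $m$ steps is $O(1/(\sigma m))$ in the maximum norm. This rate is sharp, and its constant does not depend on the steepness of the target. Targets with shocks are covered after smoothing. For the Burgers equation no smoothing is needed: the iteration is a subgradient method for a convex functional, and with suitably decreasing steps it selects the backward entropy solution.

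**Keywords** Optimal control · Scalar conservation laws · Inverse design · Adjoint methods · Global convergence

## 1 Introduction

This paper deals with adjoint-based iterations for tracking problems whose state may contain shocks. The model problem is to find an initial datum $u_0$ that evolves into a prescribed profile $u_d$:

$$\min_{u_0} J(u_0),\qquad J(u_0):=\frac12\int_{\mathbb T}\big(u(x,T)-u_d(x)\big)^2\,dx,\tag{1.1a}$$

where $\mathbb T=\mathbb R/\mathbb Z$ and $u$ is the entropy solution of

$$u_t+f(u)_x=0,\qquad u(x,0)=u_0(x),\qquad x\in\mathbb T.\tag{1.1b}$$

We rescale time so that $T=1$, and assume throughout that

$$f\in C^3(\mathbb R),\qquad 0<\alpha\le f''\le\beta,\qquad |f'''|\le\gamma .\tag{1.2}$$

The first-order calculus for (1.1) is well developed. Under suitable regularity assumptions, the gradient of $J$ is given by the reversible solution [4] of the adjoint equation, which is constant on the characteristics entering a shock, see [17] and [5, 12]. The convergence of discrete adjoints to this solution was studied in [12]. The exact solutions of (1.1) are also known. They form a convex set [13], characterized in [7, 10, 14], whose only extreme point is the backward entropy solution. It is obtained by solving the conservation law backward from $u_d$.

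Much less is known about the optimization loop. Descent methods were proposed and tested in [2, 5, 13]. In [5], shock positions are moved in separate steps in order to speed up the descent. For the related Hamilton–Jacobi problem, it is pointed out in [11, Remark 2] that the cost need not be convex and that gradient descent might stop at a local minimum. We are not aware of a theorem that guarantees convergence of an adjoint iteration for (1.1) to a global minimizer when the iterates contain shocks.

The Eulerian–Lagrangian method of Chertock, Herty and Kurganov [6] ignores the interior condition at shocks. It traces characteristics backward from $t=T$ and fills the gaps between them by linear interpolation. The convergence analysis in [6] concerns one adjoint solve for a simplified scheme, away from shocks. In the experiments, pointwise convergence of the adjoint is not observed inside the shock region [6, Table 6], and yet the target is recovered. We therefore ask: *is the interpolation only an error that the method tolerates, or does it help the method converge? And which of the many solutions mentioned in [6, Remark 3.9] does the method find?*

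Our answers are as follows.

- **The exact adjoint gets trapped.** For an open dense set of guesses, no method that moves in the span of exact adjoint states approaches a continuous target. For the Burgers equation, every guess that develops a shock is of this kind (Theorem 3.1).
- **The interpolated adjoint converges globally.** Let $u_d$ be attainable and Lipschitz, and let $\sigma(1+\operatorname{Lip}u_d)$ be below a constant that depends only on $f$. Then, for every bounded guess, the maximum-norm error is nonincreasing and at most $C/(1+\sigma m)$, where $C$ is independent of $\operatorname{Lip}u_d$. The controls converge as well (Theorem 5.1), and the rate is sharp (Example 1). A target with shocks is recovered up to $O(h)$ in $L^1$ after smoothing at scale $h$, with $\sigma=O(h)$ (Theorem 5.2).
- **For the Burgers equation the interpolation convexifies the problem.** The interpolated adjoint is a subgradient of a convex functional whose only minimizer is the backward entropy solution. For every attainable target, given a single value at each jump, the controls converge to this solution in $L^2$, provided $\sum\sigma_m=\infty$ and $\sum\sigma_m^2<\infty$ (Theorem 4.1).

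All results assume exact forward solves and exact characteristics. We do not analyze the finite-volume error.

Section 2 describes the two adjoint states. Section 3 states the iteration and treats the exact adjoint. The Burgers equation is studied in Sect. 4, and general fluxes in Sect. 5.

## 2 The adjoint equation

From now on, $u$ denotes the terminal state of a control $u_0\in L^\infty(\mathbb T)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb T)$, and integrals without limits are taken over one period.

Let $g:=(f')^{-1}$, which is the derivative of the Legendre transform $f^*$. Then $1/\beta\le g'\le1/\alpha$ and $|g''|\le\gamma/\alpha^3$. Set

$$W(x,y):=\int_0^y u_0(\eta)\,d\eta+f^*(x-y),\qquad V(x):=\min_y W(x,y).$$

We use the Lax–Oleinik formula [8, Sect. 11.4]. It states that the smallest and largest minimizers are the one-sided limits $Y(x\mp)$ of a nondecreasing function $Y$ with $Y(x+1)=Y(x)+1$, and that

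$$u(x)=V'(x)=g(x-Y(x))\quad\text{a.e.}\tag{2.1}$$

Let $\Gamma:=\{(x,y):Y(x-)\le y\le Y(x+)\}$, and let $X$ be the generalized inverse of $Y$.

A jump of $Y$ at $x_s$ is a shock of $u$. We call the open interval $I=(y_-,y_+):=(Y(x_s-),Y(x_s+))$ its *funnel*. On $I$ we have $X=x_s$, and the states $u_\pm=g(x_s-y_\pm)$ satisfy

$$k_I:=\frac{u_--u_+}{|I|}\in\Big[\frac1\beta,\frac1\alpha\Big].$$

A point $y$ that lies in no funnel is called *free*. If $y$ is free and $(x,y)\in\Gamma$, then $y$ minimizes $W(x,\cdot)$.

Define

$$v(y):=g(X(y)-y),\qquad \lambda(y):=\min_x\,[W(x,y)-V(x)].$$

The $x$-derivative of $W-V$ has the sign of $Y(x)-y$, so the minimum is attained at $x=X(y)$. Hence $\lambda$ is periodic and Lipschitz, and differentiation of the minimum gives

$$u_0=v+\lambda',\qquad \lambda\ge0,\qquad \lambda=0\ \text{at free points}.\tag{2.2}$$

This is a form of the description of initial data in [7, 10]. Since $\partial_yW=u_0(y)-g(x-y)$, we obtain

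$$W(x,y_2)-W(x,y_1)=\lambda(y_2)-\lambda(y_1)+\int_{y_1}^{y_2}\big[g(X(y)-y)-g(x-y)\big]dy.\tag{2.3}$$

Let tildes refer to a second control $\tilde u_0$. Because $\lambda\,dX=\tilde\lambda\,d\tilde X=0$, integration by parts yields

$$\langle\tilde u_0-u_0,\tilde X-X\rangle=\langle\tilde v-v,\tilde X-X\rangle+\int\tilde\lambda\,dX+\int\lambda\,d\tilde X .$$

The first term on the right is at least $\|\tilde X-X\|^2/\beta$, and the other two are nonnegative. Therefore

$$\|\tilde X-X\|\le\beta\|\tilde u_0-u_0\|,\qquad \int\tilde\lambda\,dX\le\beta\|\tilde u_0-u_0\|^2 .\tag{2.4}$$

Applying Fubini's theorem to the region between $\Gamma$ and $\tilde\Gamma$, we get $\|\tilde X-X\|_{L^1}=\|\tilde Y-Y\|_{L^1}$ and

$$\int\big[F(x,\tilde u)-F(x,u)\big]dx=\int dy\int_{X(y)}^{\tilde X(y)}F_r\big(x,g(x-y)\big)\,g'(x-y)\,dx\tag{2.5}$$

for every $F(x,r)$ that is a polynomial in $r$ with bounded periodic coefficients. Taking $F=r^2$ and comparing with the zero control gives $\|v\|=\|u\|$. The entropy inequality gives $\|u\|\le\|u_0\|$.

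A bounded target is *attainable* if and only if it has a representative for which

$$Y_d(x):=x-f'(u_d(x))$$

is nondecreasing [7, Corollary 3.2]. We fix such a representative, so that $u_d$ has a single value at each of its jumps. With $X_d$ the generalized inverse of $Y_d$, the backward entropy solution at $t=0$ is

$$u_0^*(y):=g(X_d(y)-y).$$

By (2.2), it is the only control with $u=u_d$ and $\lambda\equiv0$.

The adjoint state is constant along characteristics and equals $u-u_d$ at $t=1$. At $t=0$ it is thus $v-u_d(X)$ at free points, and it remains to define it in the funnels. Let $\ell=\bar\ell=v$ at free points. On a funnel, let $\ell$ be the affine function with end values $\ell(y_\pm)=u_\pm$, and let $\bar\ell=(u_-+u_+)/2$. We set

$$p:=\ell-u_d(X),\qquad \bar p:=\bar\ell-u_d(X).\tag{2.6}$$

The function $p$ is the *interpolated adjoint*. It has slope $-k_I$ on $I$. The function $\bar p$ is the *exact adjoint*: its value on a funnel is the interior condition $\frac12[(u-u_d)^2]/[u]$, see [6, Sect. 2] and [12]. Note that $\bar p$ is the mean value of $p$ on each funnel.

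It is convenient to regard $p$ also as a function on $\Gamma$, with $p(x,y)=g(x-y)-u_d(x)$ when $y$ is free. If $u_d$ is Lipschitz, we put

$$\Lambda:=\frac1\alpha+\operatorname{Lip}u_d .$$

Then

$$p(x,y)-\Lambda x+y/\beta\quad\text{is nonincreasing along }\Gamma.\tag{2.7}$$

Indeed, this holds with $g(x-y)-u_d(x)$ in place of $p$, and replacing a monotone function by its chord on each funnel preserves monotonicity. In the same way, $v-X/\alpha$, $\ell-X/\alpha$ and $\bar\ell-X/\alpha$ are nonincreasing functions of $y$.

## 3 Iterative method

We consider the loop of [6, Sect. 3] with the steepest descent update.

**Interpolated Adjoint Iteration**

1. Choose $u_0^{(0)}\in L^\infty(\mathbb T)$ and step sizes $\sigma_m>0$.
2. For $m=0,1,2,\ldots$
   - (a) solve (1.1b) with the datum $u_0^{(m)}$ to obtain $u^{(m)}$;
   - (b) trace the characteristics back to $t=0$ and interpolate across the funnels to obtain $p^{(m)}$ as in (2.6);
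   - (c) set

$$u_0^{(m+1)}:=u_0^{(m)}-\sigma_m\,p^{(m)}.\tag{3.1}$$

**Remark 3.1** In [6], interpolation is described both for the adjoint state (Remarks 3.3 and 3.8 there) and for the updated control ((3.9) and Remark 3.7 there). The iteration (3.1) is the first reading, with one interpolation at $t=0$. The second reading gives

$$u_0^{(m+1)}:=\ell^{(m)}-\sigma_m\,p^{(m)}.\tag{3.2}$$

We treat (3.2) only for the Burgers equation.

**Remark 3.2** For a nonquadratic flux, shocks cannot always be avoided by choosing a shock-free guess. Let $u_d$ be constant, and let $u_0$ be smooth with $1+f''(u_0)u_0'\ge0$, with equality at some point. At this point, the derivative of $1+f''(u_0)u_0'$ with respect to the step size is $1-(u_d-u_0)f'''(u_0)/f''(u_0)$. This can be negative, and then the step creates a shock.

### 3.1 Descent with the exact adjoint

We first examine what happens when $\bar p$ is used instead of $p$. Call a sequence of controls an *exact-adjoint method* if

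$$u_0^{(m+1)}\in u_0^{(0)}+\operatorname{span}\{\bar p^{(0)},\ldots,\bar p^{(m)}\}\quad\text{for all }m.$$

This class contains gradient descent with any step size rule, momentum methods, nonlinear conjugate gradients, and BFGS started from a multiple of the identity.

Put $\Phi(y):=\int_0^yu_0^{(0)}+y^2/(2\alpha)$, and suppose that there is a bounded open interval $I_0$ such that

$$\Phi\ \text{lies on or above its chord over } I_0.\tag{3.3}$$

Let $u_0-u_0^{(0)}$ be constant on $I_0$. Since $g'\le1/\alpha$, the function $W(x,\cdot)-\Phi$ is concave on $I_0$ for every $x$. Hence $W(x,\cdot)$ also lies on or above its chord. If a point of $I_0$ minimizes $W(x,\cdot)$, then so do both endpoints of $I_0$. Thus $Y(x\pm)\notin I_0$ for all $x$, and $I_0$ is contained in one funnel. In particular, $\bar p$ is constant on $I_0$. By induction, $I_0$ lies in a funnel of every iterate of an exact-adjoint method.

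The corresponding shock has strength at least $2\varepsilon:=|I_0|/\beta$. If $u_d$ is continuous, then $u_--u_d(x_s)\ge\varepsilon$ or $u_d(x_s)-u_+\ge\varepsilon$. If $u_d$ is Lipschitz, then $u-u_d-\Lambda x$ is nonincreasing, so $|u-u_d|\ge\varepsilon-\Lambda|x-x_s|$ on one side of $x_s$. Since $\varepsilon/\Lambda<1$, this gives $J\ge\varepsilon^3/(6\Lambda)$. We have proved the following.

**Theorem 3.1** *Assume (1.2) and (3.3), and let $u_d$ be continuous. Then every exact-adjoint method satisfies*

$$\|u^{(m)}-u_d\|_\infty\ge\frac{|I_0|}{2\beta}\quad\text{for all }m.$$

*If $u_d$ is Lipschitz, then also $J(u_0^{(m)})\ge|I_0|^3/(48\beta^3\Lambda)$ for all $m$.*

**Remark 3.3** An interval $I_0$ exists whenever $\Phi$ is not convex. Such guesses form an open dense subset of $L^\infty(\mathbb T)$, and they include all smooth guesses whose slope is somewhere below $-1/\alpha$. For the Burgers equation, $\Phi-W(x_s,\cdot)$ is affine, so every funnel of $u_0^{(0)}$ satisfies (3.3).

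The exact adjoint can move a funnel but cannot open this one. The interpolated adjoint adds the slope $\sigma k_I>0$ to the control on each funnel, and we shall see that this opens it.

## 4 The Burgers equation

### 4.1 The one-dimensional case

Let $f(u)=u^2/2$, and let $u_d$ be any attainable target, possibly discontinuous. Now $v=X-y$ is affine on each funnel, so $\ell=v$ and

$$p(y)=Y_d(X(y))-y.\tag{4.1}$$

Consider the functional

$$\mathcal K(u_0):=J(u_0)+\int\lambda\,dy .$$

It is nonnegative and vanishes only at $u_0^*$. By (2.5) and the monotonicity of $Y_d$,

$$J(\tilde u_0)-J(u_0)=\int dy\int_X^{\tilde X}(Y_d(x)-y)\,dx\ge\langle p,\tilde X-X\rangle=\langle p,\tilde u_0-u_0\rangle+\int(\tilde\lambda-\lambda)\,dp .$$

Here $dp=d(Y_d\circ X)-dy$, and the measure $d(Y_d\circ X)$ is nonnegative and vanishes on the funnels. Hence

$$\mathcal K(\tilde u_0)\ge\mathcal K(u_0)+\langle p,\tilde u_0-u_0\rangle\quad\text{for all }u_0,\tilde u_0.\tag{4.2}$$

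Thus $\mathcal K$ is convex and $p$ is a subgradient. This mechanism has analogues in machine learning and optimization, where omitting the derivative of a monotone link leads to convex "matching losses" [3] and to dual averaging [16].

Assume that

$$\sum_m\sigma_m=\infty,\qquad\sum_m\sigma_m^2<\infty,\tag{4.3}$$

and put $e_m:=\|u_0^{(m)}-u_0^*\|$. We have $\|p^{(m)}\|\le\|v^{(m)}\|+\|u_d\|_\infty\le e_m+2\|u_d\|_\infty$. Together with (4.2), this gives

$$e_{m+1}^2\le(1+2\sigma_m^2)e_m^2-2\sigma_m\mathcal K(u_0^{(m)})+8\sigma_m^2\|u_d\|_\infty^2 .\tag{4.4}$$

As usual for subgradient methods [1], it follows that $e_m$ converges and that $\mathcal K(u_0^{(m)})\to0$ along a subsequence. Along this subsequence,

$$\|v^{(m)}-u_0^*\|_{L^1}=\|X^{(m)}-X_d\|_{L^1}=\|u^{(m)}-u_d\|_{L^1}\to0 .$$

The oscillation of $X^{(m)}-X_d$ is at most $1$, so $v^{(m)}\to u_0^*$ in $L^2$ along the subsequence. To conclude that $e_m\to0$, it remains to prove

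$$\|u_0^{(m)}-v^{(m)}\|\to0.\tag{4.5}$$

For $\tau\ge0$, let $C_\tau$ be the set of $\phi\in L^2(\mathbb T)$ such that $(1+\tau)y+\phi$ is nondecreasing, and let $d_\tau$ be the $L^2$ distance to $C_\tau$. For $\phi\in C_0$, (2.2) gives $\langle u_0-v,\phi-v\rangle=-\int\lambda\,d(y+\phi)\le0$. Hence $v$ is the projection of $u_0$ onto $C_0$, and $d_0(u_0)=\|\lambda'\|$. This projection property is well known, see for instance [15]. Let $X_\tau$ and $\lambda_\tau$ belong to the control $u_0/(1+\tau)$. By scaling,

$$(1+\tau)y+u_0=(1+\tau)(X_\tau+\lambda_\tau'),\qquad d_\tau(u_0)=(1+\tau)\|\lambda_\tau'\|.$$

Let $\tau>0$. If $y$ minimizes $W(x,\cdot)$, then it is the only minimizer of $\eta\mapsto W(x,\eta)+\tau(\eta-y)^2/2$. Up to a constant and the factor $1+\tau$, this is the function $W$ of the control $u_0/(1+\tau)$ at the point $(x+\tau y)/(1+\tau)$. Hence free points of $u_0$ are free for $u_0/(1+\tau)$.

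Consequently, the periodic function $b:=X_\tau-Y_d(X)$ is constant on each funnel of $u_0/(1+\tau)$, and so it is orthogonal to $\lambda_\tau'$. Its oscillation is at most $1$. With $\bar b$ its mean value and $0<\sigma\le\tau$, (4.1) yields

$$(1+\tau-\sigma)y+u_0-\sigma p=\big[(1+\tau-\sigma)X_\tau+\sigma\bar b\,\big]+(1+\tau)\lambda_\tau'+\sigma(b-\bar b).$$

The bracket is nondecreasing, and the last two terms are orthogonal. Therefore

$$d_{\tau-\sigma}(u_0-\sigma p)^2\le d_\tau(u_0)^2+\sigma^2 .$$

Iterating this inequality, we find for $n<m$ that

$$d_0(u_0^{(m)})^2\le d_{\sigma_n+\cdots+\sigma_{m-1}}(u_0^{(n)})^2+\sum_{k\ge n}\sigma_k^2 .$$

The union of the sets $C_\tau$ is dense in $L^2(\mathbb T)$. Letting first $m\to\infty$ and then $n\to\infty$ proves (4.5).

The variant (3.2) is simpler. The control $v$ has the same $X$ and $p$ as $u_0$, it has $\lambda\equiv0$, and $\|v-u_0^*\|\le\|u_0-u_0^*\|$ because $u_0^*\in C_0$. Thus (4.4) holds with $J$ in place of $\mathcal K$. Moreover, (4.5) follows from $d_0(u_0^{(m+1)})\le\sigma_m\|p^{(m)}\|$. We arrive at the following result.

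**Theorem 4.1** *Let $f(u)=u^2/2$, and let $u_d$ be attainable, with the representative fixed in Sect. 2. Then $\mathcal K$ is convex, its only minimizer is $u_0^*$, and the interpolated adjoint is a subgradient of $\mathcal K$. If (4.3) holds, then for every $u_0^{(0)}\in L^\infty(\mathbb T)$ both iterations (3.1) and (3.2) satisfy*

$$u_0^{(m)}\to u_0^*\ \text{ in }L^2(\mathbb T),\qquad u^{(m)}\to u_d\ \text{ in }L^1(\mathbb T).$$

The second limit follows from the first by $L^1$ contraction. Although a discontinuous target has infinitely many preimages, the limit does not depend on the guess.

#### Example 1: A lower bound for the rate

Take $u_d(x)=\operatorname{dist}(x,\mathbb Z)$, $u_0^{(0)}=0$ and a constant step size $\sigma\le1/2$. Then $Y_d=0$ on $[0,1/2]$, and $x\mapsto x-\sigma Y_d(x)$ is nondecreasing and $1$-Lipschitz. By (4.1) and induction, no shocks form and

$$X^{(m+1)}=X^{(m)}-\sigma Y_d(X^{(m)})+\sigma y .$$

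Hence $\operatorname{Lip}X^{(m)}\le1+\sigma m$, that is, $Y^{(m)}$ has slope at least $1/(1+\sigma m)$. It follows that

$$\|u_0^{(m)}-u_0^*\|_{L^1}\ge\|u^{(m)}-u_d\|_{L^1}\ge\int_0^{1/2}|Y^{(m)}|\,dx\ge\frac1{16(1+\sigma m)}.$$

### 4.2 The two-dimensional case

Example 4 of [6] concerns the equation $u_t+(u^2/2)_{x_1}+(u^2/2)_{x_2}=0$ on $\mathbb T^2$. It reduces to the one-dimensional Burgers equation on each diagonal $x_2-x_1=\text{const}$. Suppose that the target is bounded and attainable on each diagonal, and that the gaps are filled along the diagonals rather than by the bilinear rule of [6]. Then Theorem 4.1 applies on almost every diagonal. For a bounded guess, the bound on $e_m$ given by (4.4) is uniform over the diagonals. By dominated convergence, the controls converge to the backward entropy solution in $L^2(\mathbb T^2)$.

## 5 A convergence analysis

We return to a general flux satisfying (1.2). The convexity argument of Sect. 4 is no longer available, since it used $\ell=v$. We study (3.1) under the following assumptions:

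**(A1)** The target $u_d$ is attainable and Lipschitz continuous.

**(A2)** The step size $\sigma_m=\sigma$ is constant, and $\sigma\Lambda\le\alpha^3/(24\beta^4)$.

In particular, $\sigma\le1$ and $\sigma\Lambda\le\alpha/\beta^2\le1/\beta$. Let $M:=\|u_0^{(0)}\|_\infty+\|u_d\|_\infty$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha,\beta,\gamma$ and $M$.

We write $\rho:=\|u-u_d\|_\infty$, and $\rho_m$ for its value at step $m$. For $(x,y)\in\Gamma$, both $g(x-y)$ and $p(x,y)+u_d(x)$ lie between $u(x+)$ and $u(x-)$. Therefore

$$|g(x-y)-u_d(x)|\le\rho,\qquad|p(x,y)|\le\rho\qquad\text{on }\Gamma.\tag{5.1}$$

When a single step is considered, tildes refer to $\tilde u_0=u_0-\sigma p$. By (2.3),

$$\tilde W(x,y_2)-\tilde W(x,y_1)=\lambda(y_2)-\lambda(y_1)+\int_{y_1}^{y_2}\big[g(X(\eta)-\eta)-g(x-\eta)-\sigma p(\eta)\big]d\eta .\tag{5.2}$$

### 5.1 A maximum principle for the error

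We claim that

$$\tilde\rho\le\rho.\tag{5.3}$$

The substitution $u(x)\to-u(-x)$, $f(r)\to f(-r)$ preserves all assumptions. It therefore suffices to show that $\tilde u(x)-u_d(x)\le\rho$ at each common continuity point $x$ of $Y$ and $\tilde Y$.

Put $y_1:=\tilde Y(x)$. If $y_1\ge Y(x)$, then $\tilde u(x)\le u(x)$ and we are done. Otherwise $x_s:=X(y_1+)\le x$. Let $e:=g(x_s-y_1)-u_d(x_s)$, so that $|e|\le\rho$. The left-hand side of (5.2) is nonnegative for every $y_2$, and we distinguish two cases.

- Suppose that $y_1\in[y_-,y_+)$ for some funnel. Taking $y_2=y_+$ in (5.2) gives
$$\frac{x-x_s}\beta\le-\frac\sigma2\big(p(x_s,y_1)+p(x_s,y_+)\big)\le\frac\sigma2\big(\rho-p(x_s,y_1)\big).$$
With $p_-:=p(x_s,y_-)\le\rho$, we have $p(x_s,y_1)\ge p_--(y_1-y_-)/\alpha$ and $e\le p_--(y_1-y_-)/\beta$. Hence $\rho-p(x_s,y_1)\le(\beta/\alpha)(\rho-e)$.

- Otherwise, there are free points $y_2\downarrow y_1$, and $p(\eta)\to e$ as $\eta\downarrow y_1$. Dividing (5.2) by $y_2-y_1$ and passing to the limit gives $(x-x_s)/\beta\le-\sigma e\le\sigma(\rho-e)/2$.

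In both cases, $x-x_s\le\sigma\beta^2(\rho-e)/(2\alpha)$. By (A2),

$$\tilde u(x)-u_d(x)=g(x-y_1)-u_d(x)\le e+\Lambda(x-x_s)\le\rho .$$

This proves (5.3). In particular, $\|p^{(m)}\|_\infty\le\rho_m\le M$ for all $m$.

### 5.2 A Lyapunov functional

We add to the cost a small multiple of the entropy dissipated by the forward solution:

$$E(u_0):=J(u_0)+\frac\mu2\big(\|u_0\|^2-\|u\|^2\big)\ge0,\qquad\mu:=\frac\alpha{3\beta}.$$

Our goal is the inequality

$$E(\tilde u_0)\le E(u_0)-\frac{\alpha^2}{12\beta^2}\,\sigma\|p\|^2 .\tag{5.4}$$

We begin with the estimate

$$R:=\int dy\int_X^{\tilde X}\big(g(x-y)-\bar\ell(y)\big)g'(x-y)\,dx\le\frac1{2\alpha^2}\|\tilde X-X\|^2 .\tag{5.5}$$

For free $y$, the inner integral equals $(\tilde v-v)^2/2$, which has the required bound. On a funnel $I$ we exchange the order of integration. For $x>x_s$, the set $\{y\in I:\tilde X(y)>x\}$ is an interval with endpoints $y_1\le y_+$. With $A:=g(x-y_1)$ and $B:=g(x-y_+)$,

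$$\int_{y_1}^{y_+}\big(g(x-y)-\bar\ell\big)g'(x-y)\,dy=(A-B)\Big(\frac{A+B}2-\bar\ell\Big)\le\frac{y_+-y_1}\alpha\cdot\frac{x-x_s}\alpha .$$

Here we used $A\le u_-+(x-x_s)/\alpha$ and $B\le u_++(x-x_s)/\alpha$. Integration over $x>x_s$ gives the bound $\frac1{2\alpha^2}\int_I(\tilde X-x_s)_+^2\,dy$. The part $x<x_s$ is symmetric, and (5.5) follows.

Next, we apply (2.5) to $F(x,r)=\frac12(r-u_d(x))^2-\frac\mu2r^2$. With $\pi:=(1-\mu)\bar\ell-u_d(X)$, we have

$$F_r\big(x,g(x-y)\big)=\pi(y)+(1-\mu)\big(g(x-y)-\bar\ell(y)\big)-\big(u_d(x)-u_d(X(y))\big).$$

Hence, by (5.5),

$$\int\big[F(x,\tilde u)-F(x,u)\big]dx\le\langle\pi,\tilde v-v\rangle+\frac\Lambda{2\alpha}\|\tilde X-X\|^2 .$$

The function $\pi$ is constant on each funnel and satisfies $d\pi\le\Lambda\,dX$. By (2.2),

$$\langle\pi,\tilde v-v\rangle=\langle\pi,\tilde u_0-u_0\rangle+\int(\tilde\lambda-\lambda)\,d\pi\le\langle\pi,\tilde u_0-u_0\rangle+\Lambda\int\tilde\lambda\,dX .$$

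We now use (2.4) and add the increment of $\frac\mu2\|u_0\|^2$. Since $\pi+\mu u_0=\bar p+\mu(u_0-\bar\ell)$ and $\mu/2\le\Lambda\alpha/6$, we obtain

$$E(\tilde u_0)-E(u_0)\le-\sigma\big\langle\bar p+\mu(u_0-\bar\ell),\,p\big\rangle+\frac{2\beta^2}\alpha\Lambda\sigma^2\|p\|^2 .\tag{5.6}$$

It remains to bound the scalar product from below. Write $p=\bar p+q$. Then $q=0$ at free points, and $q=-k_I(y-\bar y)$ on a funnel $I$ with midpoint $\bar y$. Thus $\langle\bar p,p\rangle=\|\bar p\|^2$ and $\|p\|^2=\|\bar p\|^2+\|q\|^2$.

The function $u_0-\bar\ell=\lambda'+(v-\bar\ell)$ vanishes a.e. outside the funnels. On a funnel,

$$\int_I\lambda'p=k_I\int_I\lambda\ge0,\qquad\int_I(v-\bar\ell)\,q\ge\frac{k_I|I|^3}{12\beta}\ge\frac\alpha\beta\int_Iq^2,\qquad\int_I(v-\bar\ell)^2\le3\int_Iq^2 .$$

The second estimate holds because $v+y/\beta$ is nonincreasing on $I$, and the third because $|v-\bar\ell|\le k_I|I|/2$. Consequently,

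$$\langle u_0-\bar\ell,p\rangle\ge\frac\alpha\beta\|q\|^2-\sqrt3\,\|q\|\,\|\bar p\|\ge\frac\alpha{2\beta}\|q\|^2-\frac{3\beta}{2\alpha}\|\bar p\|^2 .$$

By the choice of $\mu$, the scalar product in (5.6) is at least $\frac{\alpha^2}{6\beta^2}\|p\|^2$. Now (A2) gives (5.4).

Attainability enters when we convert this into an error bound. Suppose that $e:=u(x_0-)-u_d(x_0)>0$, and put $y_0:=Y(x_0-)$ and $\xi:=Y_d(x_0)$. Then $y_0$ is free and $\xi\ge y_0+\alpha e$. If $(x,y)\in\Gamma$ with $x\ge x_0$ and a free $y\in[y_0,\xi]$, then

$$p(x,y)=g(x-y)-g(x-Y_d(x))\ge(\xi-y)/\beta .$$

In the funnels, $p$ has slope at least $-1/\alpha$. Hence $p(y)\ge\alpha e/\beta-(y-y_0)/\alpha$ on $(y_0,\xi)$. In particular, $p\ge\alpha e/(2\beta)$ on an interval of length $\alpha^2e/(2\beta)$. Negative errors are handled symmetrically, and so

$$\|p\|^2\ge c\min\{\rho^2,\rho^3\}.$$

Summing (5.4), and using (5.3) and $E(u_0^{(0)})\le M^2$, we find that $\sigma m\min\{\rho_m^2,\rho_m^3\}\le C$. Let $\rho_*:=\min\{1,\alpha^3/(2\beta^2\gamma)\}$, with $\rho_*:=1$ if $\gamma=0$. Then there is an index $m_*$ such that

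$$\sigma m_*\le C,\qquad\|u_0^{(m_*)}\|_\infty\le C,\qquad\rho_m\le\rho_*\quad\text{for }m\ge m_* .\tag{5.7}$$

### 5.3 Opening of the funnels

We show that *free points remain free once $\rho\le\rho_*$*. Let $(x,y)\in\Gamma$ with $y$ free, put $p_0:=p(x,y)$, and define $\tilde x$ by

$$g(\tilde x-y)=g(x-y)-\sigma p_0 .\tag{5.8}$$

Then $|\tilde x-x|\le\beta\sigma\rho_*$. The function $G(\eta):=g(x-\eta)-g(\tilde x-\eta)$ therefore satisfies $G(y)=\sigma p_0$ and $|G'|\le\sigma/(2\beta)$. The integrand of (5.2) at the point $\tilde x$ is

$$H(\eta)=g(X(\eta)-\eta)-g(x-\eta)+G(\eta)-\sigma p(\eta).$$

For $\eta>y$ we have $X(\eta)\ge x$, and (2.7) gives

$$H(\eta)\ge\Big(\frac1\beta-\sigma\Lambda\Big)\big(X(\eta)-x\big)+\frac\sigma{2\beta}(\eta-y)>0 .$$

Likewise, $H(\eta)<0$ for $\eta<y$. Since $\lambda(y)=0\le\lambda$, the point $y$ is the only minimizer of $\tilde W(\tilde x,\cdot)$. Thus $(\tilde x,y)\in\tilde\Gamma$, and $y$ is free for $\tilde u_0$.

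It follows that a funnel $I$ of step $m>m_*$ is contained in a funnel of each of the steps $m_*,\ldots,m-1$. On $I$ we therefore have

$$u_0^{(m)}=u_0^{(m_*)}+a_I,\tag{5.9}$$

where $a_I$ is affine with slope in $[\tau/\beta,\tau/\alpha]$ and $\tau:=\sigma(m-m_*)$. On the other hand, $v^{(m)}$ is decreasing on $I$, so (2.2) gives

$$\int_Iu_0^{(m)}(y-\bar y)\,dy=\int_Iv^{(m)}(y-\bar y)\,dy-\int_I\lambda^{(m)}dy\le0 .$$

Let $\omega_I$ be the $L^1(I)$ distance between $u_0^{(m_*)}$ and its mean value on $I$. Inserting (5.9), we get $\tau|I|^3/(12\beta)\le|I|\,\omega_I/2$. Since $\omega_I\le C|I|$ by (5.7), we conclude that

$$\tau|I|^2\le6\beta\,\omega_I,\qquad|I|\le\delta_m:=\frac C{\sigma(m-m_*)} .\tag{5.10}$$

### 5.4 Convergence rates

Let $y$ be free at a step $n\ge m_*$, and choose $x_n$ with $(x_n,y)\in\Gamma^{(n)}$. The recursion (5.8) produces points $(x_k,y)\in\Gamma^{(k)}$ for all $k\ge n$. Put $r_k:=Y_d(x_k)-y$. Since $p^{(k)}(x_k,y)=g(x_k-y)-g(x_k-Y_d(x_k))$, the mean value theorem gives

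$$x_{k+1}-x_k=-\sigma\kappa_kr_k,\qquad\kappa_k\in[\alpha/\beta,\beta/\alpha].$$

The function $Y_d$ is nondecreasing with Lipschitz constant at most $\beta\Lambda$. By (A2), $r_{k+1}=\theta_kr_k$ with $\theta_k\in[0,1]$. Hence the sequence $x_k$ is monotone, and

$$\frac\alpha\beta\,\sigma(m-n)\,|r_m|\le|x_m-x_n|\le4\beta M,\tag{5.11}$$

where the last bound follows from $|g(x_k-y)|\le2M$.

Now let $m\ge m_*+2$ and $n:=\lfloor(m+m_*)/2\rfloor$, and take any $(x,y)\in\Gamma^{(m)}$. By (5.10), there is a point $y'\in(y,y+2\delta_n]$ that is free at step $n$. Its trajectory satisfies $x_m'\ge x$, because $\Gamma^{(m)}$ is monotone. Using (5.11), we obtain

$$Y_d(x)-y\le Y_d(x_m')-y'+2\delta_n\le\frac C{\sigma(m-m_*)} .$$

A free point to the left of $y$ gives the corresponding lower bound. Together with $\rho_m\le M$ and $\sigma m_*\le C$, this shows that $\rho_m\le C/(1+\sigma m)$ for all $m$.

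We turn to the controls. First,

$$\|v^{(m)}-u_0^*\|_{L^1}\le\frac1\alpha\|Y^{(m)}-Y_d\|_{L^1}\le\frac\beta\alpha\,\rho_m .$$

Second, $u_0^{(m)}-v^{(m)}$ vanishes a.e. outside the funnels and has mean zero on each of them. On a funnel $I$, the oscillation of $a_I-v^{(m)}$ is at most $(\tau+1)|I|/\alpha$. By (5.9) and (5.10), for $m>m_*$,

$$\|u_0^{(m)}-v^{(m)}\|_\infty\le C,\qquad\|u_0^{(m)}-v^{(m)}\|_{L^1}\le C\sum_I\omega_I+\frac{\delta_m}\alpha ,$$

where the sum runs over the funnels of step $m$ in one period. This sum tends to zero, as one sees by approximating $u_0^{(m_*)}$ in $L^1$ by continuous functions.

The sum is also at most $\delta_m\operatorname{TV}(u_0^{(m_*)})$. Since $\ell-X/\alpha$ and $u_d-x/\alpha$ are nonincreasing, we have $\operatorname{TV}(p^{(k)})\le4/\alpha$ for every $k$. Thus $\operatorname{TV}(u_0^{(m_*)})\le\operatorname{TV}(u_0^{(0)})+C$. We have now proved our main result.

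**Theorem 5.1** *Assume (1.2), (A1) and (A2). For every $u_0^{(0)}\in L^\infty(\mathbb T)$, the error $\|u^{(m)}-u_d\|_\infty$ of the iteration (3.1) is nonincreasing in $m$, and*

$$\|u^{(m)}-u_d\|_\infty\le\frac C{1+\sigma m}.$$

*The controls are uniformly bounded and converge to $u_0^*$ in $L^r(\mathbb T)$ for all $1\le r<\infty$. If $u_0^{(0)}$ has bounded variation, then*

$$\|u_0^{(m)}-u_0^*\|_{L^1}\le\frac{C\,\big(1+\operatorname{TV}(u_0^{(0)})\big)}{1+\sigma m}.$$

*The constant $C$ depends only on $\alpha,\beta,\gamma$ and $\|u_0^{(0)}\|_\infty+\|u_d\|_\infty$.*

By Example 1, neither rate can be improved.

Since $C$ does not depend on $\operatorname{Lip}u_d$, the theorem can be applied to shocks that are spread over a short length, as they are on a grid. Let $u_d$ be any attainable target and $0<h\le1$. Define $u_d^h$ by

$$f'(u_d^h(x))=\frac1h\int_{x-h/2}^{x+h/2}f'(u_d(\xi))\,d\xi .$$

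Then $Y_d^h$ is the moving average of $Y_d$, and $0\le(Y_d^h)'\le1/h$. Hence $u_d^h$ is attainable, with $\|u_d^h\|_\infty\le\|u_d\|_\infty$ and $\Lambda\le2/(\alpha h)$.

Moreover, $Y_d(x-h/2)\le Y_d^h(x)\le Y_d(x+h/2)$. This gives $\|X_d^h-X_d\|_\infty\le h/2$ and $\|Y_d^h-Y_d\|_{L^1}\le h/2$. Applying Theorem 5.1 to $u_d^h$ yields the following result.

**Theorem 5.2** *Assume (1.2), and let $u_d$ be attainable, possibly with shocks. Run the iteration (3.1) with the target $u_d^h$ and a constant step size $\sigma\le\alpha^4h/(48\beta^4)$. Then, for every $u_0^{(0)}\in L^\infty(\mathbb T)$,*

$$\|u^{(m)}-u_d\|_{L^1}\le\frac h{2\alpha}+\frac C{1+\sigma m},$$

*with $C$ as in Theorem 5.1, and in particular independent of $h$. The controls converge in $L^r(\mathbb T)$, $1\le r<\infty$, to a limit that does not depend on the guess and lies within $h/(2\alpha)$ of $u_0^*$ in the maximum norm.*

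**Remark 5.1** With $h=\Delta x$, the step size restriction has the form $\sigma=O(\Delta x)$ used in [6, (3.9)]. For nonquadratic fluxes, we have not proved convergence for an unsmoothed discontinuous target or for the variant (3.2). Unattainable targets, whose minimizers are described for the Burgers equation in [9], and genuinely multidimensional fluxes are also not covered.
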